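# A Short Proof of the Error Bound for the Group Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the nonasymptotic $\ell_2$-norm bound of Liu, Zhang, Jiang and Liu for the *group Dantzig selector*. Earlier proofs of bounds at this strength express the tail of the estimation error as a sum or an average of sparse vectors. We leave the tail whole and apply *restricted orthogonality* once, to the groups most correlated with the leading part of the error. The proof needs only $\delta_s+\theta_{s,s}<1$ in place of $\delta_{1.25s}+\theta_{s,1.25s}<1$, and it lowers the constant from $\sqrt{20}$ to $\sqrt8$. The companion block $\ell_1$-norm bound is also proved.

## 1 INTRODUCTION

In many regression problems the predictors come in known groups, such as the levels of a factor, and only a few groups affect the response. The group Lasso (Yuan and Lin, 2006) exploits this by penalizing the sum of the Euclidean norms of the coefficient blocks. Liu et al. (2010) adapt the Dantzig selector (Candes and Tao, 2007) in the same way. With $n$ observations and $s$ active groups among $d$ groups of size $k_0$, they bound its $\ell_2$-error by a multiple of $\sqrt{sk_0}+\sqrt{s\log(dn)}$. Huang and Zhang (2009) establish a similar gain from grouping for the group Lasso.

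Such results share one difficulty: the assumptions on the design concern sparse vectors, while the estimation error need not be sparse. Candes and Tao (2007) sort the tail of the error and cut it into batches. Cai et al. (2010) refine this method with their shifting inequality, on which Liu et al. (2010) rely. The work closest to ours is Cai and Zhang (2013), who reach the sharp condition $\delta_s+\theta_{s,s}<1$ for ungrouped variables. Their key estimate (their Lemma 5.1) comes from an inductive decomposition of the tail into sparse vectors. Cai and Zhang (2014) isolate this technique as the sparse representation of a polytope, and Chen and Li (2016) carry it over to blocks.

In this paper we keep the outline of Cai and Zhang (2013) and remove the decomposition. The contributions are: (i) a proof of the key estimate by one termwise comparison, with no batching, shifting inequality, induction or convex geometry; (ii) a complete proof of the $\ell_2$-theorem of Liu et al. (2010), noise bound included, with the condition and constant that Cai and Zhang obtain without groups.

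The comparison is classical as an inequality between numbers. It is a discrete form of the inequality of Steffensen (1918), and it expresses the duality between the sum of the $s$ largest magnitudes and the norm $\max(\|\cdot\|_\infty,\|\cdot\|_1/s)$ (Bhatia, 1997, Chapter IV). In this sense our argument is dual to the polytope argument. The idea of singling out the largest correlations outside a support also appears in the dual certificate construction of Candes and Tao (2005). What we add is the observation that these two ideas are enough to give the key estimate.

Section 2 fixes notation, and Section 3 recalls the estimator. Section 4 proves the $\ell_2$-bound and compares the proof with earlier ones. Section 5 treats the block $\ell_1$-bound, and Section 6 concludes.

## 2 BACKGROUND

We observe $\mathbf y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix and $\epsilon\sim N(\mathbf 0,\sigma^2I_n)$. The $p$ coordinates are divided into $d\ge2$ disjoint groups of size $k_0$. We write $X_j$ for the columns of $X$ in group $j$, and $z_j\in\mathbf R^{k_0}$ for the corresponding block of $z\in\mathbf R^p$. Put $\mathrm{gsupp}(z)=\{j:z_j\ne\mathbf 0\}$, $F=\mathrm{gsupp}(\beta)$ and $s=|F|\ge1$.

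For a set $M$ of groups, $z_M\in\mathbf R^p$ agrees with $z$ on those groups and is zero elsewhere. Blocks are ranked by Euclidean norm, with ties broken arbitrarily. Let
$$\|z\|_{2,1}=\sum_{j=1}^d\|z_j\|_2,\qquad \|z\|_{2,\infty}=\max_{1\le j\le d}\|z_j\|_2 .$$
We use the following consequences of the Cauchy–Schwarz inequality without comment:
$$|\langle z,z'\rangle|\le\sum_j\|z_j\|_2\|z'_j\|_2\le\|z\|_{2,1}\|z'\|_{2,\infty},\qquad \|z_M\|_{2,1}\le\sqrt{|M|}\,\|z_M\|_2 .$$

## 3 THE GROUP DANTZIG SELECTOR

**Definition 1.** (Liu et al., 2010) *Given $\lambda_g\ge0$, a group Dantzig selector is any solution $\widehat\beta$ of*
$$\min_{b\in\mathbf R^p}\|b\|_{2,1}\quad\text{s.t.}\quad\|X^T(\mathbf y-Xb)\|_{2,\infty}\le\lambda_g .\tag{1}$$

The estimator enters the analysis only through two standard inequalities.

**Proposition 1.** *If $\|X^T\epsilon\|_{2,\infty}\le\lambda_g$, then the error $h=\widehat\beta-\beta$ satisfies*
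$$\|X^TXh\|_{2,\infty}\le2\lambda_g\qquad\text{and}\qquad\|h\|_{2,1}\le2\|h_F\|_{2,1}.\tag{2}$$

*Proof.* The first inequality follows from $X^TXh=X^T\epsilon-X^T(\mathbf y-X\widehat\beta)$. For the second, the hypothesis makes $\beta$ feasible in (1), so
$$\|\beta\|_{2,1}\ge\|\beta+h\|_{2,1}\ge\|\beta\|_{2,1}-\|h_F\|_{2,1}+\|h_{F^c}\|_{2,1}.\qquad\square$$

## 4 $\ell_2$-THEORY

We first recall the two design coefficients.

**Definition 2.** (group restricted isometry) *$\delta_m$ is the least $\delta\ge0$ such that*
$$(1-\delta)\|z\|_2^2\le\|Xz\|_2^2\le(1+\delta)\|z\|_2^2\quad\text{whenever }|\mathrm{gsupp}(z)|\le m.$$

**Definition 3.** (group restricted orthogonality) *$\theta_{m,m'}$ is the least $\theta\ge0$ such that*
$$|\langle Xz,Xz'\rangle|\le\theta\|z\|_2\|z'\|_2$$
*whenever $\mathrm{gsupp}(z)$ and $\mathrm{gsupp}(z')$ are disjoint and have at most $m$ and $m'$ elements, respectively.*

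The next assumption is that of Liu et al. (2010), without their rank requirement.

**Assumption 1.** *Every $X_j$ has largest singular value at most $1/\sqrt{\rho_{k_0}}$.*

**Theorem 1.** ($\ell_2$-bound) *Suppose that Assumption 1 holds and $\delta_s+\theta_{s,s}<1$. Take*
$$\lambda_g=\frac{\sigma}{\sqrt{\rho_{k_0}}}\left(\sqrt{k_0}+\sqrt{2(\log d+\log n)}\right).\tag{3}$$
*Then, with probability greater than $1-1/n$, every solution of (1) satisfies*
$$\|\widehat\beta-\beta\|_2\le\frac{\sqrt{8s}\,\lambda_g}{1-\delta_s-\theta_{s,s}}.\tag{4}$$

This contains Theorem 1 of Liu et al. (2010). Indeed, suppose that $s/4$ is an integer and $\delta_{1.25s}+\theta_{s,1.25s}<1$. Both coefficients are nondecreasing in their indices and $8<20$, so (4) applies and gives their bound
$$\|\widehat\beta-\beta\|_2\le\frac{\sqrt{20}\,\sigma}{(1-\delta_{1.25s}-\theta_{s,1.25s})\sqrt{\rho_{k_0}}}\left(\sqrt{sk_0}+\sqrt{2s(\log d+\log n)}\right).$$

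*Proof of Theorem 1.* The noise is handled by the usual Chernoff bound.

**Lemma 1.** *Under Assumption 1 and (3), $\|X^T\epsilon\|_{2,\infty}\le\lambda_g$ with probability greater than $1-1/n$.*

*Proof.* Let $g\sim N(\mathbf 0,I_{k_0})$. The vector $X_j^T\epsilon$ has the same law as $\sigma(X_j^TX_j)^{1/2}g$, whose norm is at most $\sigma\|g\|_2/\sqrt{\rho_{k_0}}$. Put $x=\sqrt{2\log(dn)}$, $r=\sqrt{k_0}+x$ and $\tau=(1-k_0/r^2)/2$. Markov's inequality for $e^{\tau\|g\|_2^2}$ gives
$$\mathbf P(\|g\|_2>r)\le(1-2\tau)^{-k_0/2}e^{-\tau r^2}=\Big(1+\frac{x}{\sqrt{k_0}}\Big)^{k_0}e^{-x\sqrt{k_0}-x^2/2}<e^{-x^2/2}=\frac1{dn}.$$
Now take a union bound over the $d$ groups. $\square$

We work on the event of Lemma 1, where $h=\widehat\beta-\beta$ satisfies (2). Let $T$ index the $s$ largest blocks of $h$, and set
$$u=h_T,\qquad v=h_{T^c},\qquad\alpha=\|u\|_2/\sqrt s .$$
No block of $v$ is larger than any of the $s$ blocks indexed by $T$. Also, $\|h\|_{2,1}\le2\|h_F\|_{2,1}\le2\|u\|_{2,1}$. Hence
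$$\|v\|_{2,\infty}\le\alpha,\qquad\|v\|_{2,1}\le\|u\|_{2,1}\le s\alpha.\tag{5}$$

The key step is the following estimate.

**Lemma 2.** $\;|\langle Xu,Xv\rangle|\le\theta_{s,s}\|u\|_2^2.$

*Proof.* Put $w=(X^TXu)_{T^c}$, so that $\langle Xu,Xv\rangle=\langle w,v\rangle$. Let $S$ index the $s$ largest of the $d$ blocks of $w$, and let $t=\min_{j\in S}\|w_j\|_2$. Then $\|w_j\|_2-t$ is nonnegative on $S$ and nonpositive off $S$. By (5),
$$\begin{aligned}|\langle w,v\rangle|&\le t\|v\|_{2,1}+\sum_{j=1}^d\|v_j\|_2\big(\|w_j\|_2-t\big)\\&\le ts\alpha+\alpha\sum_{j\in S}\big(\|w_j\|_2-t\big)=\alpha\|w_S\|_{2,1}\le\|u\|_2\|w_S\|_2 .\end{aligned}\tag{6}$$
The vectors $u$ and $w_S$ have disjoint group supports of size at most $s$, so
$$\|w_S\|_2^2=\langle Xu,Xw_S\rangle\le\theta_{s,s}\|u\|_2\|w_S\|_2 .$$
Thus $\|w_S\|_2\le\theta_{s,s}\|u\|_2$, and (6) gives the claim. $\square$

By Definition 2, (2) and Lemma 2,
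$$(1-\delta_s)\|u\|_2^2\le\|Xu\|_2^2=\langle u,X^TXh\rangle-\langle Xu,Xv\rangle\le2\lambda_g\sqrt s\,\|u\|_2+\theta_{s,s}\|u\|_2^2 .$$
Therefore $\|u\|_2\le2\lambda_g\sqrt s/(1-\delta_s-\theta_{s,s})$. Finally, (5) gives $\|v\|_2^2\le s\alpha\cdot\alpha=\|u\|_2^2$, so $\|h\|_2\le\sqrt2\,\|u\|_2$. This is (4). $\square$

We now compare this proof with the earlier ones. All of them use a noise bound and some form of Proposition 1, so the difference lies in the treatment of the tail.

Liu et al. (2010) cut the sorted tail into one batch of $s/4$ groups followed by batches of $s$ groups, and split each of the latter in the ratio $3:1$. They import the shifting inequality to compare neighboring batches, apply restricted orthogonality to every batch, and sum. None of these steps remains here, and $s$ need not be divisible by 4.

In the approach of Cai and Zhang (2013, 2014), one shows that a vector satisfying (5) is a convex combination of $s$-sparse vectors satisfying the same bounds. This is an induction on the support size, each step of which constructs a family of sparser vectors and their weights. One then applies restricted orthogonality to each piece and averages. Display (6) replaces the induction, the construction and the averaging: since only the linear functional $\langle w,\cdot\rangle$ has to be bounded, the single explicit sparse vector $w_S$ suffices. The display involves only block norms, so groups require no extra work.

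For $k_0=1$, the condition and the constant in (4) are those of Cai and Zhang (2013), who also show that the condition is sharp.

## 5 $\ell_1$-THEORY

For completeness, we also prove the second theorem of Liu et al. (2010). The argument is essentially theirs, except that summing over single groups avoids their reduction to the case where $s$ divides $|F^c|$. Their standing assumption $d\gg n\ge s$ is used only in the form $d\ge2s$.

**Definition 4.** *$\bar\delta_F$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|_{2,1}^2\le s\|Xz\|_2^2$ whenever $\mathrm{gsupp}(z)\subset F$.*

**Definition 5.** *$\bar\theta_{F,s}$ is the least $\theta\ge0$ such that, for every nonempty $M\subset F^c$,*
$$|\langle Xz,Xz'\rangle|\le\frac{\theta}{\sqrt{s|M|}}\|z\|_{2,1}\|z'\|_{2,1}$$
*whenever $\mathrm{gsupp}(z)\subset F$, $\mathrm{gsupp}(z')\subset M$ and $|\mathrm{gsupp}(z')|\le s$.*

Only sets with $|M|=s$ are needed below.

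**Theorem 2.** (block $\ell_1$-bound) *Suppose that Assumption 1 holds, $d\ge2s$ and $\bar\delta_F+\bar\theta_{F,s}<1$. Take $\lambda_g$ as in (3). Then, with probability greater than $1-1/n$, every solution of (1) satisfies*
$$\|\widehat\beta-\beta\|_{2,1}\le\frac{4s\lambda_g}{1-\bar\delta_F-\bar\theta_{F,s}}.$$

*Proof.* Work on the event of Lemma 1 and put $L=\|h_F\|_{2,1}$. Every $j\in F^c$ lies in an $s$-element subset of $F^c$, so
$$|\langle Xh_F,X_jh_j\rangle|\le\frac{\bar\theta_{F,s}}{s}L\|h_j\|_2 .$$
Summing over $j\in F^c$ and using both parts of (2), we obtain
$$\frac{1-\bar\delta_F}{s}L^2\le\|Xh_F\|_2^2=\langle h_F,X^TXh\rangle-\langle Xh_F,Xh_{F^c}\rangle\le2\lambda_gL+\frac{\bar\theta_{F,s}}{s}L^2 .$$
Solving for $L$ and using $\|h\|_{2,1}\le2L$ completes the proof. $\square$

## 6 CONCLUSIONS

The $\ell_2$-bound for the group Dantzig selector follows from one use of restricted isometry, one use of restricted orthogonality, and a comparison of each correlation with the $s$-th largest. No decomposition of the tail into sparse vectors is needed. The resulting theorem has a weaker hypothesis and a smaller constant than the original, at the same tuning parameter and confidence level.

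## References

R. Bhatia. *Matrix Analysis*. Springer, 1997.

T. T. Cai, L. Wang, and G. Xu. Shifting inequality and recovery of sparse signals. *IEEE Transactions on Signal Processing*, 58:1300–1308, 2010.

T. T. Cai and A. Zhang. Compressed sensing and affine rank minimization under restricted isometry. *IEEE Transactions on Signal Processing*, 61:3279–3290, 2013. arXiv:1304.3531.

T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60:122–132, 2014. arXiv:1306.1154.

E. J. Candes and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51:4203–4215, 2005.

E. J. Candes and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35:2313–2351, 2007.

W. Chen and Y. Li. The high order block RIP condition for signal recovery. arXiv:1610.06294, 2016.

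J. Huang and T. Zhang. The benefit of group sparsity. arXiv:0901.2962, 2009.

H. Liu, J. Zhang, X. Jiang, and J. Liu. The group Dantzig selector. In *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*, JMLR W&CP 9, 2010.

J. F. Steffensen. On certain inequalities between mean values, and their application to actuarial problems. *Skandinavisk Aktuarietidskrift*, 1:82–97, 1918.

M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68:49–67, 2006.
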